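\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\sP}{\mathscr{P}}
\newcommand{\sQ}{\mathscr{Q}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sF}{\mathcal{F}}
\newcommand{\nid}{n_{\mathrm{id}}}
\newcommand{\ndet}{n_{\mathrm{det}}}
\newcommand{\aff}{\operatorname{aff}}
\newcommand{\ev}{\operatorname{ev}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]

\title{The Gap Between Identifiability and Determinedness\\ in Nonparametric Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A finite mixture of arbitrary probability measures can be recovered when the observations arrive in large enough groups, each drawn from a single component. Vandermeulen and Scott call a mixture \emph{identifiable} if no other mixture with at most as many components gives the same law to a group, and \emph{determined} if no other mixture does. The known sufficient group sizes for these two properties differ by at most two. We ask how far apart the required group sizes can be for one and the same mixture. We show that a mixture of $m\ge2$ components can first become identifiable at group size $a$ and first become determined at group size $b$ if and only if
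\[
2\le a\le 2m-1\qquad\text{and}\qquad a\le b\le\max\{2\lceil a/2\rceil,\ \min(2a,m)\}.
\]
Thus giving up a bound on the number of components can double the group size, but never costs more, and the largest gap is $\lfloor m/2\rfloor$. Allowing a single extra component can already force the doubling. If the components have bounded likelihood ratios, the largest gap falls to order $\sqrt m$, and this order is attained by mixtures of trinomial distributions. The proofs of the bounds in terms of $m$ place a minimal obstruction to determinedness on an algebraic curve of low degree and then move the components along that curve.
\end{abstract}

\section{Introduction}

A finite mixture model can be specified by a probability measure $\sP=\sum_{i=1}^m w_i\delta_{\mu_i}$ whose atoms $\mu_i$ are themselves probability measures. In the grouped sample setting one draws an unobserved $\mu\sim\sP$, observes $n$ independent draws from $\mu$, and repeats. No assumption is placed on the $\mu_i$. The basic question is how large $n$ must be for the law of a group to single out $\sP$.

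Vandermeulen and Scott \cite{VS} pointed out that this question has two readings. The mixture is \emph{$n$-identifiable} if it is singled out among mixtures of at most $m$ components, and \emph{$n$-determined} if it is singled out among all finite mixtures. The first property is relevant when $m$ is known or the simplest fit is preferred. The second is needed to fit an overspecified model, or to use the data to exclude further components. They proved that the group sizes $(2m-1,2m)$ always suffice for the two properties, that $(3,4)$ suffice for linearly independent components, and that $(2,2)$ suffice for jointly irreducible components.

In each of these results determinedness costs at most one more observation per group. However, each compares two worst cases over a class of mixtures. We ask about an individual mixture: \emph{if $\sP$ is identifiable from groups of size $n$, when does it become determined?}

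We answer this by finding, for every $m$, all pairs of thresholds that occur. Every $n$-identifiable mixture is $2n$-determined, and this is sharp. One extra observation is enough whenever $n\ge m-1$, which accounts for the pair $(2m-1,2m)$. The extremal examples rely on components that vanish on some events. We therefore also study components with bounded likelihood ratios, and show that for them the largest gap is of order $\sqrt m$, compared with $\lfloor m/2\rfloor$ in general.

Sections \ref{sec:previous} and \ref{sec:setup} cover earlier work and definitions. The results are stated in Section \ref{sec:main}. Section \ref{sec:relations} develops the tools, and Section \ref{sec:proofs} gives the proofs. Section \ref{sec:multinomial} specializes to multinomial mixtures, and Section \ref{sec:discussion} describes what remains open.

\section{Previous Work}\label{sec:previous}

The threshold $2m-1$ is due to Teicher \cite{Teicher} for binomial mixtures. It appears for finite sample spaces in \cite{RSS} and for arbitrary sample spaces in \cite{VS}. Vandermeulen and Saitenmacher \cite{VSa} treat mixtures in which every $k$ components are linearly independent. These are $n$-identifiable if $2m-1\le(k-1)n$, and $n$-determined if $n$ is even and $2m-2\le(k-1)(n-1)$, so the two guarantees are at most two observations apart. Wei and Nguyen \cite{WN} study the smallest identifying group size of an individual mixture with parametric components. Bergenstr{\aa}hle, Yeung-Levy and Lundberg \cite{BYL} extend the four-observation theorem of \cite{VS} to infinite mixtures. Determinedness is also a case of determinacy in the truncated moment problem, for which see \cite{dDS}. We know of no earlier result that bounds a mixture's determinedness threshold by its identifiability threshold, or that describes their joint range.

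Several of our tools are borrowed. Our one-dimensional lemmas and examples belong to the classical theory of Chebyshev systems \cite{KS}. Confining a competing measure by squaring a polynomial is standard in moment problems, and is used in tensor form in \cite{VS,VSa}. Theorem \ref{thm:double} is a short combination of this device with the exchange step from Carath\'eodory's theorem. Hilbert functions of finite sets are an established way to compare two decompositions of a symmetric tensor \cite{BB,ACV}, and we use a theorem of Bigatti, Geramita and Migliore \cite{BGM} about them. Such comparisons usually bound the length of both decompositions. Here one of them may be arbitrarily long, and positivity replaces the missing bound. The tangent space argument in the proof of Theorem \ref{thm:lines} is a real version of the method of \cite{CO}. The checkerboard grids in the proof of Theorem \ref{thm:weights} are familiar from cubature \cite{MP}.

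\section{Problem Setup}\label{sec:setup}

Let $(\Omega,\sF)$ be a measurable space and let $\sD$ be the convex set of probability measures on it. A \emph{mixture} with $m$ components is a measure $\sP=\sum_{i=1}^m w_i\delta_{\mu_i}$, where the $\mu_i\in\sD$ are distinct and the weights $w_i$ are positive and sum to one. We always write $X=\{\mu_1,\dots,\mu_m\}$ for the support of $\sP$. The law of a group of size $n\geq 1$ is
\[
V_n(\sP)=\sum_{i=1}^m w_i\mu_i^{\times n}.
\]
An \emph{$n$-rival} of $\sP$ is a mixture $\sQ\ne\sP$ with $V_n(\sQ)=V_n(\sP)$.

\begin{defin}[\cite{VS}]
A mixture with $m$ components is \emph{$n$-identifiable} if it has no $n$-rival with at most $m$ components. It is \emph{$n$-determined} if it has no $n$-rival.
\end{defin}

Both properties persist when $n$ increases, since $V_n(\sP)$ is a marginal of $V_{n+1}(\sP)$. Let $\nid(\sP)$ and $\ndet(\sP)$ be the smallest group sizes at which they hold. Then $\nid\le\ndet$, and we call $\ndet-\nid$ the \emph{gap}. We will use the bound
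\begin{equation}\label{eq:VS}
\nid(\sP)\le 2m-1
\end{equation}
from \cite[Theorem 4.1]{VS}. If $m\ge2$ then $\nid(\sP)\ge2$, because the mixture with the single component $\sum_i w_i\mu_i$ is a $1$-rival.

\begin{defin}
The components of $\sP$ are \emph{comparable} if there is a constant $c$ such that $\mu_i\le c\mu_j$ for all $i,j$.
\end{defin}

Strictly positive distributions on a finite set are comparable, as are densities that are bounded above and away from zero.

\section{Main Results}\label{sec:main}

We begin with two upper bounds, valid on every measurable space.

\begin{thm}\label{thm:double}
Every $n$-identifiable mixture is $2n$-determined.
\end{thm}

\begin{thm}\label{thm:order}
If $n$ is even, then every $n$-identifiable mixture with $m$ components is $\max(n,m)$-determined.
\end{thm}

In particular, identifiability and determinedness coincide at every even group size $n\ge m$. Our principal result is that these two theorems and \eqref{eq:VS} are the only nontrivial constraints.

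\begin{thm}\label{thm:range}
Suppose that $\sF$ is infinite, and let $m\ge2$, $a$ and $b$ be integers. There is a mixture with exactly $m$ components, $\nid=a$ and $\ndet=b$ if and only if
\[
2\le a\le 2m-1\qquad\text{and}\qquad a\le b\le\max\{2\lceil a/2\rceil,\ \min(2a,m)\}.
\]
Hence the largest gap among mixtures with $m$ components is $\lfloor m/2\rfloor$.
\end{thm}

For $m=2$ the possible pairs are $(2,2)$, $(3,3)$ and $(3,4)$. A third component adds $(2,3)$, $(4,4)$, $(5,5)$ and $(5,6)$. The first gap larger than one is the pair $(2,4)$ at $m=4$. Each of our examples uses only finitely many sample points, so it also exists on a large enough finite space.

One might expect a large gap to require rivals with very many components. The next theorem shows that it does not.

\begin{thm}\label{thm:oneextra}
Suppose that $\sF$ is infinite. For every $n\ge2$ there is an $n$-identifiable mixture with $2n$ components that has a $(2n-1)$-rival with $2n+1$ components.
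\end{thm}

For comparable components the gap is much smaller in terms of $m$.

\begin{thm}\label{thm:comparable}
If $\sP$ is $n$-identifiable and has $m$ comparable components, then
\[
\ndet(\sP)\le n+1+\frac{2m}{n+2}.
\]
\end{thm}

\begin{thm}\label{thm:lines}
Let $g\ge1$ and $n\ge4g+4$ be integers with $n+g$ even. There is a mixture of $m=(g+1)(n-g-1)$ strictly positive distributions on three points that is $n$-identifiable and has $\ndet\ge n+g$.
\end{thm}

In these examples $g>m/n-1$. So the constant $2$ in the numerator in Theorem \ref{thm:comparable} cannot be replaced by any constant below $1$. The two theorems also give the order of the largest gap.

\begin{cor}\label{cor:sqrt}
Suppose that $\sF$ contains three disjoint nonempty events. The largest gap among mixtures of at most $m$ comparable components lies between $\sqrt{m/3}-3$ and $\sqrt{2m}$.
\end{cor}

If $m$ is unrestricted, comparability does not improve the factor in Theorem \ref{thm:double}. The example showing this also settles the role of the weights. We will see that $\ndet$ depends only on the components. By Theorem \ref{thm:double}, reweighting a mixture can therefore change $\nid$ by a factor of at most two, and this factor occurs.

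\begin{thm}\label{thm:weights}
For every $n\ge4$ there is a finite set $X$ of strictly positive distributions on a finite sample space such that the mixtures with support $X$ have
\begin{enumerate}
\item $\ndet=2n$ for every choice of weights,
\item $\nid=n$ for almost every choice of weights, and
\item $\nid=2n$ for some choice of weights.
\end{enumerate}
If $n\ge8$, seven sample points suffice.
\end{thm}

\section{Polynomial Relations Among Measures}\label{sec:relations}

This section restates the problem in terms of polynomials. The routine proofs of Lemmas \ref{lem:basic}--\ref{lem:flex} are in the appendix.

\subsection{Overview of Relations}

Finitely many elements of $\sD$ always lie in a finite-dimensional affine space of signed measures of mass one. We identify such a space with $\R^D$ and treat measures on $\Omega$ as points, so that lines, curves and polynomials have their usual meanings. We write $\aff X$ for the affine hull of $X$. If $\sigma$ is a finitely supported signed measure on $\R^D$, then $\sigma(z)$ is its mass at the point $z$, and $\sigma(f)=\sum_z\sigma(z)f(z)$ for a function $f$. Put
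\[
\sigma^+=\{z:\sigma(z)>0\},\qquad \sigma^-=\{z:\sigma(z)<0\}.
\]

\begin{defin}
A \emph{relation of degree $N$} is a nonzero, finitely supported signed measure $\sigma$ with $\sigma(f)=0$ for all polynomials $f$ of degree at most $N$. It is an \emph{$N$-circuit} if no proper subset of its support carries a relation of degree $N$.
\end{defin}

\begin{lem}\label{lem:basic}
Let $\sP$ be a mixture with support $X$.
\begin{enumerate}
\item[(a)] A mixture $\sQ$ is an $n$-rival of $\sP$ if and only if $\sP-\sQ$ is a relation of degree $n$.
\item[(b)] For every relation $\sigma$ of degree $N$ there is an $N$-circuit $\tau$ with $\tau^+\subset\sigma^+$ and $\tau^-\subset\sigma^-$.
\item[(c)] $\sP$ fails to be $N$-determined if and only if some relation $\sigma$ of degree $N$ is supported in $\sD$ and has $\sigma^+\subset X$. In particular, $\ndet(\sP)$ depends only on $X$.
\item[(d)] Let $X'\subset X$, and let $\rho$ be a positive measure on $\sD$ supported on at most $|X'|$ points. If $\sP|_{X'}-\rho$ is a relation of degree $n$, then $\sP$ is not $n$-identifiable.
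\end{enumerate}
\end{lem}

We use the following consequence of (a) without further comment. If a polynomial of degree at most $n$ vanishes on $X$ and is nonnegative on the components of an $n$-rival, then it vanishes on those components. Taking squares of affine functions shows that every $n$-rival with $n\ge2$ is supported in $\aff X$.

The next lemma lets us build examples inside any polytope.

\begin{lem}\label{lem:realize}
Let $K\subset\R^D$ be a polytope with nonempty interior. If $\sF$ contains sufficiently many disjoint nonempty events, there is an injective affine map from $\R^D$ to the signed measures of mass one under which the preimage of $\sD$ is $K$. Finitely many interior points of $K$ are sent to comparable measures. If $K$ is a simplex, then $D+1$ events suffice.
\end{lem}

A finitely supported probability measure on $K$ thus becomes a mixture. Any other such measure with the same moments up to degree $n$ is an $n$-rival, and for $n\ge2$ there are no further $n$-rivals.

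\subsection{Relations on the Line}

For a finite set $S\subset\R$ let $\pi_S(u)=\prod_{s\in S}(u-s)$.

\begin{lem}\label{lem:line}
No set of $N+1$ or fewer real numbers carries a relation of degree $N$. If $|S|=N+2$, the relations of degree $N$ on $S$ are the nonzero multiples of $\sigma(s)=1/\pi_S'(s)$. These coefficients alternate in sign and are positive at $\max S$. The support of any relation of degree $N$ on $\R$ contains $N+2$ points at which its signs alternate.
\end{lem}

\begin{lem}\label{lem:flex}
Let $\rho$ be a positive measure supported on $k$ real numbers, of which $c$ are marked, and let $N\le 2k-c-1$. Move the marked atoms by any sufficiently small amounts. Then the weights and the unmarked atoms can be adjusted so that the moments up to degree $N$ are unchanged. The adjustments tend to zero with the movement of the marked atoms.
\end{lem}

\subsection{Circuits and Curves}

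For a finite set $Z\subset\R^D$, let $h(j)$ be the dimension of the space of functions on $Z$ given by polynomials of degree at most $j$. This is the Hilbert function of $Z$ as a subset of complex projective space. Put $\Delta(0)=1$ and $\Delta(j)=h(j)-h(j-1)$. The function $h$ increases strictly until it reaches $|Z|$. We need two known results; both are discussed in the survey \cite{Migliore}.

\begin{thm}\label{thm:BGM}
Let $j\ge1$.
\begin{enumerate}
\item[(a)] \textup{(Macaulay \cite{Macaulay})} If $\Delta(j)\le j$, then $\Delta(j+1)\le\Delta(j)$.
\item[(b)] \textup{(Bigatti, Geramita and Migliore \cite{BGM})} If $\Delta(j)=\Delta(j+1)=e$ with $1\le e\le j$, then the forms of degree at most $j$ vanishing on $Z$ generate the saturated ideal of a scheme of dimension one and degree $e$, and this ideal is $j$-regular.
\end{enumerate}
\end{thm}

By a \emph{real curve} we mean a finite union of irreducible complex projective curves, with its reduced structure, that is invariant under conjugation. For $1\le e\le t+1$ define
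\[
\varphi_t(e)=\sum_{j=0}^t\min(j+1,e)=\frac{e(2t+3-e)}2 .
\]
This is increasing in $e$. The next lemma says that a circuit with few positive points lies on a curve of low degree, however many negative points it has.

\begin{lem}\label{lem:curve}
Let $\sigma$ be an $N$-circuit with support $Z$, where $N\ge2$, and let $t=\lfloor N/2\rfloor$. Then $Z\subset\aff\sigma^+$, and at least one of the following holds.
\begin{enumerate}
\item[(i)] $|\sigma^+|\ge\varphi_t(t+1)$.
\item[(ii)] $Z$ lies on a real curve of some degree $e\le t$, contained in the projective span of $Z$, and $|\sigma^+|\ge\varphi_t(e)$.
\end{enumerate}
\end{lem}

\begin{proof}
If $f$ has degree at most $t$ and vanishes on $\sigma^+$, then $\sigma(f^2)=0$ forces $f$ to vanish on $Z$. Hence $Z\subset\aff\sigma^+$ and $h(t)\le|\sigma^+|$. Since $Z$ carries a relation, $h(N)<|Z|$, and so $\Delta(j)\ge1$ for $j\le N+1$.

By Theorem \ref{thm:BGM}(a), $\Delta$ is nonincreasing from the first $i$ with $\Delta(i)\le i$ onward. Therefore
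\begin{equation}\label{eq:mac}
\Delta(i)\ge\min(i+1,\Delta(j))\qquad\text{for all } i\le j.
\end{equation}
If $\Delta(t)\ge t+1$, summing \eqref{eq:mac} with $j=t$ gives (i). Otherwise
\[
t\ge\Delta(t)\ge\Delta(t+1)\ge\dots\ge\Delta(N+1)\ge1 .
\]
This chain contains at least $t+2$ values of $\Delta$. So $\Delta(j)=\Delta(j+1)=e_0$ for some $t\le j\le N$ and $1\le e_0\le t$, and \eqref{eq:mac} gives $h(t)\ge\varphi_t(e_0)$.

Let $W\supset Z$ be the scheme from Theorem \ref{thm:BGM}(b), and let $C$ be the reduced union of its one-dimensional components. The ideal of $W$ has real generators and contains every linear form vanishing on $Z$. Thus $C$ is a real curve in the span of $Z$, of degree $e\le e_0$, and $|\sigma^+|\ge\varphi_t(e)$.

Suppose that some $z\in Z$ is not on $C$. Then $z$ is an isolated point of $W$. Regularity gives $H^1(\mathcal I_W(j))=0$, so every section of $\mathcal O_W(j)$ is the restriction of a form of degree $j$. Hence some complex polynomial $f$ of degree at most $j\le N$ is nonzero at $z$ and vanishes on the rest of $Z$. This contradicts $\sigma(f)=0$, so $Z\subset C$.
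\end{proof}

\section{Proofs of Theorems}\label{sec:proofs}

When $n$ is fixed, we write $\ev(x)$ for evaluation at $x$, viewed as a linear functional on the polynomials of degree at most $n$.

\begin{proof}[Proof of Theorem \ref{thm:double}]
Let $\sP$ be $n$-identifiable. We claim that $X\cup\{y\}$ carries no relation of degree $n$, for any $y\in\sD$. Suppose that $\sigma$ is such a relation. After a change of sign, $\sigma^-\subset X$. The set $\sigma^-$ is nonempty because $\sigma$ has total mass zero. Let $s>0$ be the largest number with $\sP+s\sigma\ge0$. Then $\sP+s\sigma$ is an $n$-rival that has lost at least one component and gained at most one. This is a contradiction.

Now let $\sQ$ be a $2n$-rival. If $\sQ$ has a component $y\notin X$, the claim provides a polynomial $f$ of degree at most $n$ with $f|_X=0$ and $f(y)=1$. Then $0=\sP(f^2)=\sQ(f^2)>0$, which is absurd. So $\sP-\sQ$ is a relation on $X$, again contradicting the claim.
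\end{proof}

The next proof uses the following observation several times.

\begin{lem}\label{lem:collinear}
Let $t\ge1$. Suppose that $2t+2$ distinct points of $\sD$ lie in order on a line, and that every second one is a component of $\sP$. Then $\sP$ is not $2t$-identifiable.
\end{lem}

\begin{proof}
The segment spanned by the points lies in $\sD$. One of the $t+1$ given components is an endpoint of this segment, and the others are interior to it. Mark the endpoint and move it inward, using Lemma \ref{lem:flex} with $k=t+1$, $c=1$ and $N=2t$. Then apply Lemma \ref{lem:basic}(d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:order}]
Put $N=\max(n,m)$ and $t=\lfloor N/2\rfloor$. Since $n$ is even, $n\le2t$, and so $\sP$ is $2t$-identifiable. Suppose that $\sP$ is not $N$-determined. By Lemma \ref{lem:basic} there is an $N$-circuit $\sigma$ with support $Z\subset\sD$ and $\sigma^+\subset X$. The set $Z$ is not contained in a line, by Lemmas \ref{lem:line} and \ref{lem:collinear}.

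We have $|\sigma^+|\le m\le N\le 2t+1=\varphi_t(2)$. Lemma \ref{lem:curve} therefore forces
\[
\sigma^+=X,\qquad m=N=2t+1,
\]
and shows that either $t=1$ or $Z$ lies on a real curve of degree two. Such a curve is a pair of lines or a smooth plane conic. We rule out the three possibilities in turn.

\medskip\noindent\emph{Case 1: $t=1$.} Here $X=\{x_1,x_2,x_3\}$ and $Z\subset\aff X$, so $X$ is a triangle. Let $\beta_1,\beta_2,\beta_3$ be its barycentric coordinates, and let $K\subset\sD$ be the convex hull of $Z$. For $j\ne i$, the segment from $x_j$ to $x_i$ cannot be prolonged beyond $x_i$ in $K$. Otherwise Lemma \ref{lem:collinear} would apply to $x_j$, the midpoint, $x_i$ and a point beyond it. So the face of the polygon $K$ that has $x_i$ in its relative interior contains no other $x_j$. Choose an affine function $\ell_i\ge0$ on $K$ whose zero set in $K$ is this face. Then $\ell_i$ is a combination of the two $\beta_j$ with $j\ne i$, with positive coefficients.

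Each cubic $\ell_i\beta_i^2$ vanishes on $\sigma^+$ and is nonnegative on $Z$, so it vanishes on $Z$. Take $y\in\sigma^-$ and label the vertices so that $\beta_1(y)>0$. Then $\ell_1(y)=0$. Since $y\neq x_1$, the numbers $\beta_2(y)$ and $\beta_3(y)$ are nonzero and of opposite signs, say $\beta_3(y)<0<\beta_2(y)$. But then $\ell_3(y)\beta_3(y)^2>0$, a contradiction.

\medskip\noindent\emph{Case 2: $Z$ lies on two lines $L_1,L_2$.} A conjugate pair of nonreal lines has at most one real point, and $Z$ is not collinear. So both lines are real affine lines, and each contains a point of $Z$ that is not on the other.

If the lines are skew or parallel, some affine function $\ell$ equals $1$ on $L_1$ and $0$ on $L_2$. Then $\ell\sigma=\sigma|_{L_1}$ is a relation of degree $2t$ on $L_1$. Lemmas \ref{lem:line} and \ref{lem:collinear} give a contradiction.

Suppose instead that the lines meet at $o$. Let $\sigma_k$ be the restriction of $\sigma$ to $L_k\setminus\{o\}$, and let $c_k$ be its total mass. Choose an affine function $\ell$ that vanishes on $L_2$ but not on all of $L_1$. It is a coordinate on $L_1$ with origin $o$, and $\sigma_1(\ell^r)=\sigma(\ell^r)=0$ for $1\le r\le N$. Hence $\sigma_1-c_1\delta_o$ is a relation of degree $N$, and likewise so is $\sigma_2-c_2\delta_o$. Since $\sigma$ is a circuit, it follows that $o\notin Z$. Thus $c_1+c_2=0$, and we may assume $c_1\ge0$.

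All positive points of $\sigma_1-c_1\delta_o$ now belong to $X$. By Lemma \ref{lem:line} this relation has $2t+3$ points with alternating signs. Delete one of the two outermost, choosing $o$ if it is one of them. The remaining $2t+2$ points lie in $\sD$, because $o$ can remain only if it lies between two points of $Z$. Lemma \ref{lem:collinear} gives a contradiction.

\medskip\noindent\emph{Case 3: $Z$ lies on a smooth conic.} The conic has real points, so it has a real rational parametrization $u\mapsto x(u)$ with a common denominator $q(u)$ of degree at most two. Choose it so that $u=\infty$ does not correspond to a point of $Z$. The polynomials of degree at most $r$ restrict to precisely the functions $\psi(u)/q(u)^r$ with $\deg\psi\le2r$. Hence $\sigma/q^N$ is a $2N$-circuit on the parameter line. By Lemma \ref{lem:line}, $|Z|=2N+2$ and the signs of $\sigma/q^N$ alternate. As $|Z|$ is even, they also alternate when the parameters are ordered cyclically.

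We have $|\sigma^+|=N$ and $|\sigma^-|=N+2$, so $q$ takes both signs on $Z$. The points with $q>0$ form one cyclic arc and those with $q<0$ form another. On each arc the signs of $\sigma$ alternate, so the negative points outnumber the positive ones by at most one. The total excess is two. Hence each arc begins and ends with a negative point.

Let $x\in X$. It has negative neighbors $y_1,y_2$ in its own arc, and there is a negative point $y_3$ in the other arc. Let $S$ be the set of parameters of these four points. The coefficients $q(u)/\pi_S'(u)$, $u\in S$, form a relation of degree one. In the cyclic order $y_1,x,y_2,y_3$ their signs are $+,-,+,+$, up to an overall sign. So $x$ is interior to the triangle $y_1y_2y_3\subset\sD$, and all real points of the conic near $x$ belong to $\sD$.

Let $u_i$ be the parameter of $\mu_i$. Apply Lemma \ref{lem:flex} to $\sum_i w_iq(u_i)^{-2t}\delta_{u_i}$ with one marked atom. Since $2m-2=4t$, we obtain a different nearby measure $\sum_i v_i\delta_{u_i'}$ with the same moments up to degree $4t$. Then $\sum_i v_iq(u_i')^{2t}\delta_{x(u_i')}$ is a $2t$-rival of $\sP$ with $m$ components, a contradiction.
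\end{proof}

For the constructions we need two more lemmas. The first adds a component without changing the thresholds. The second confines rivals to a prescribed finite set.

\begin{lem}\label{lem:pad}
Let $\sP$ have at least two components, all of which give mass zero to a nonempty event $B$. Let $\omega\in B$ and $\sP^*=\frac12\sP+\frac12\delta_{\delta_\omega}$. Then $\nid(\sP^*)=\nid(\sP)$ and $\ndet(\sP^*)=\ndet(\sP)$.
\end{lem}

\begin{proof}
All four thresholds are at least two, so let $n\ge2$. An $n$-rival $\sQ$ of $\sP$ is supported in $\aff X$. Hence $\sQ^*$ is an $n$-rival of $\sP^*$ with one more component.

Conversely, let $\nu$ be a component of an $n$-rival of $\sP^*$. The nonnegative quadratic $\nu(B)(1-\nu(B))$ shows that $\nu(B)\in\{0,1\}$. Since $\nu\in\aff(X\cup\{\delta_\omega\})$, its restriction to $B$ is a multiple of $\delta_\omega$. So $\nu(B)=1$ implies $\nu=\delta_\omega$. The linear function $\nu(B)$ then shows that the rival gives weight $\frac12$ to $\delta_\omega$. It is therefore of the form $\sQ^*$ for an $n$-rival $\sQ$ of $\sP$.
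\end{proof}

\begin{lem}\label{lem:parabola}
Let $Z\subset\R$ be finite with $|Z|\ge3$. Identify $u\in Z$ with $(u,u^2)$, and realize the convex hull $K$ of these points as in Lemma \ref{lem:realize}. Let $\sP$ be supported in $Z$. Any other probability measure on $Z$ with the same moments in $u$ up to degree $2n$ is an $n$-rival of $\sP$. For $n\ge2$ these are all the $n$-rivals.
\end{lem}

\begin{proof}
The polynomials of degree at most $n$ in $(u,u^2)$ are the polynomials of degree at most $2n$ in $u$. By strict convexity, the quadratic $x_2-x_1^2$ is nonnegative on $K$ and vanishes there only on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:range}]
The inequalities $2\le a\le 2m-1$ and $a\le b$ were noted in Section \ref{sec:setup}. Theorem \ref{thm:double} gives $b\le2a$, and Theorem \ref{thm:order} gives $b\le\max(2\lceil a/2\rceil,m)$. Together these are the stated upper bound on $b$.

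For the converse, fix an infinite sequence of disjoint nonempty events. Each construction below uses finitely many of them, so by Lemma \ref{lem:pad} it is enough to attain each pair with between $2$ and $m$ components.

\medskip\noindent\emph{Case 1: $b\le2\lceil a/2\rceil$.} Take $K=[0,1]$ and any $\sP$ with $k\ge2$ atoms, of which $c\in\{0,1,2\}$ are endpoints. Multiply together the factors $(u-x)^2$ for the interior atoms $x$, and the factors $u$ or $1-u$ for the endpoint atoms. The product has degree $2k-c$, is nonnegative on $K$, and vanishes only on $X$. A $(2k-c)$-rival would thus be supported on $X$, which Lemma \ref{lem:line} excludes. So $\ndet\le2k-c$.

If $c\ge1$, move the endpoint atoms inward using Lemma \ref{lem:flex}. This gives a $(2k-c-1)$-rival with $k$ components, so $\nid=\ndet=2k-c$. If $c=0$, marking any one atom shows that $\nid>2k-2$, so $\nid=2k-1$ by \eqref{eq:VS}. In this case $X$ is interlaced by $k+1$ further points of $K$. The resulting $2k+1$ points carry a relation of degree $2k-1$ with positive set $X$, so $\ndet=2k$.

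As $k$ runs from $2$ to $m$ we obtain $(2k-2,2k-2)$, $(2k-1,2k-1)$ and $(2k-1,2k)$. These are all the required pairs with $b\le2\lceil a/2\rceil$.

\medskip\noindent\emph{Case 2: $b\le\min(2a,m)$.} We construct a mixture with $b$ components. Let $A=\{1,\dots,2a\}$, and let $\sigma=1/\pi_A'$ be the relation of degree $2a-2$ on $A$. Let $\alpha$ be the restriction of $\sigma$ to $\sigma^+$, the set of even numbers in $A$. Choose a set $G$ of $b-a$ real numbers, positive numbers $\lambda_\gamma$ for $\gamma\in G$, and a set $Y$ of $b$ real numbers interlacing $X=\sigma^+\cup G$. These are open conditions, so we may take all the chosen numbers to be algebraically independent over $\Q$. Apply Lemma \ref{lem:parabola} to $Z=A\cup G\cup Y$, and let $\sP$ be the normalization of
\[
\rho=\alpha+\sum_{\gamma\in G}\lambda_\gamma\delta_\gamma .
\]

The set $X\cup Y$ carries a relation of degree $2b-2$ in $u$ with positive set $X$, so $\ndet\ge b$. The polynomial $\pi_X^2$ confines any $b$-rival to $X$, where Lemma \ref{lem:line} excludes it. Thus $\ndet=b$. The measure $\rho-\sigma$ is positive and has $b$ atoms, so its normalization is an $(a-1)$-rival and $\nid\ge a$.

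It remains to exclude an $a$-rival whose support $S\subset Z$ has at most $b$ points. Such a rival gives
\[
\alpha(u^r\pi_S)+\sum_{\gamma\in G}\lambda_\gamma\gamma^r\pi_S(\gamma)=0\qquad\text{for }0\le r\le2a-|S|,
\]
and this range is nonempty because $b\le 2a$. The $\lambda_\gamma$ are algebraically independent over the field $\Q(Z)$. Taking $r=0$ therefore gives $G\subset S$, and then $\alpha(u^r\pi_S)=0$ throughout the range.

Write $S_0=S\cap A$ and $S_1=S\setminus A$. The coefficients of $\pi_{S_1}$ are, up to sign, the elementary symmetric functions of algebraically independent numbers, so they are linearly independent over $\Q$. The numbers $\alpha(u^k\pi_{S_0})$ are rational. Expanding $\pi_{S_1}$ in the equations $\alpha(u^r\pi_{S_0}\pi_{S_1})=0$ yields
\[
\alpha(u^k\pi_{S_0})=0\qquad\text{for }0\le k\le2a-|S_0|.
\]
Suppose that some $x\in\sigma^+$ is not in $S$. Then $\pi_{A\setminus\{x\}}$ is a multiple of $\pi_{S_0}$ of degree $2a-1$, so $\alpha$ annihilates it. But $\alpha(\pi_{A\setminus\{x\}})=\sigma(x)\pi_A'(x)=1$. Hence $S\supset X$, and so $S=X$. By Lemma \ref{lem:line} there is no $a$-rival on $X$. This proves $\nid=a$.

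\medskip
Finally, every permitted pair has $b-a\le\max\{1,\min(a,m-a)\}\le\lfloor m/2\rfloor$. Equality holds for $(3,4)$ when $m\le3$, and for $a=\lfloor m/2\rfloor$, $b=2a$ when $m\ge4$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:oneextra}]
Let $Z$ consist of $4n$ algebraically independent real numbers, and apply Lemma \ref{lem:parabola}. Let $\sigma=1/\pi_Z'$, a relation of degree $4n-2$ in $u$. Put $X=\sigma^+$, $Y=\sigma^-$ and $\alpha=\sigma|_X$. Fix $x_0\in X$ and a number $\lambda>0$ transcendental over $\Q(Z)$. Let $\sP$ be the normalization of $\alpha+\lambda\delta_{x_0}$. Subtracting $\sigma$ before normalizing gives a $(2n-1)$-rival with support $Y\cup\{x_0\}$, which has $2n+1$ points.

Suppose that $\sP$ has an $n$-rival with at most $2n$ components. By Lemma \ref{lem:line} its support is not contained in $X$. Enlarge the support to a set $S\subset Z$ of exactly $2n$ points, so that $S\ne X$. Then $\alpha(\pi_S)+\lambda\pi_S(x_0)=0$, which forces $x_0\in S$ and $\alpha(\pi_S)=0$. Thus $T=Z\setminus S$ meets both $X$ and $Y$, and
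\[
0=\alpha(\pi_S)=\sum_{x\in X\cap T}\frac1{\pi_T'(x)} .
\]
Regard the sum as a rational function of the elements of $T$. For $x\in X\cap T$ and $y\in Y\cap T$, exactly one term has a pole along $x=y$. So this rational function is nonzero, and it cannot vanish at algebraically independent numbers. This is a contradiction.
\end{proof}

When the components are comparable they can be moved in any direction within $\aff X$. This limits how many of them can lie on a curve.

\begin{lem}\label{lem:bezout}
Let $\sP$ be $n$-identifiable with comparable components. Every real curve $C$ of degree $e$ in the projective span of $X$ satisfies $|X\cap C|\le e(n+2)/2$.
\end{lem}

\begin{proof}
By comparability, $\mu_i+\sum_j\varepsilon_j\mu_j\ge0$ for all sufficiently small $\varepsilon_j$. So $\sD$ contains a neighborhood of $X$ in $\aff X$.

Let $C$ be a counterexample of least degree, and fix $x_0\in X\cap C$. Identify polynomials of degree at most $n$ with forms of degree $n$. Let $H$ be the space of real forms of degree $n$ modulo those that vanish on $C$. Near each nonsingular real point, the real points of $C$ form a smooth arc. Vary the weights of the atoms in $(X\cap C)\setminus\{x_0\}$, and let those atoms that are nonsingular points of $C$ move along their arcs. Integration against the resulting measure defines a smooth map $\Phi$ from these variables to $H^*$.

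We claim that the differential of $\Phi$ at the original parameters is onto. If not, there is a real form $f$ of degree $n$, not identically zero on $C$, that vanishes on $(X\cap C)\setminus\{x_0\}$ and has zero derivative along $C$ at the nonsingular points of this set. Let $C'$ be the union of the irreducible components of $C$ on which $f$ vanishes, and let $C''$ be the union of the others. Call their degrees $e'\ge0$ and $e''\ge1$. The set $C'$ is empty or a real curve, so minimality gives $|X\cap C'|\le e'(n+2)/2$. The number of points of $X\setminus\{x_0\}$ on $C\setminus C'$ therefore exceeds
\[
\frac{e''(n+2)}2-1\ \ge\ \frac{e''n}2 .
\]
Near each of these points $C$ and $C''$ coincide. The intersection multiplicity of $f$ with $C''$ there is at least two, since either the point is singular or the derivative of $f$ along the curve vanishes. The total exceeds $e''n$, contrary to B\'ezout's theorem. This proves the claim.

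By the implicit function theorem, a small decrease in the weight of $x_0$ can be compensated by small changes in the variables of $\Phi$. The moved atoms remain in $\sD$, so Lemma \ref{lem:basic}(d) shows that $\sP$ is not $n$-identifiable. This is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comparable}]
Let $b=\ndet(\sP)$ and $r=b-n-1$. We may assume $r\ge1$. Put $N=b-1\geq 2$ and $t=\lfloor N/2\rfloor$, so that $b\le2t+2$. Theorem \ref{thm:double} gives $n\ge b/2$, and hence $r\le t$.

By Lemma \ref{lem:basic} there is an $N$-circuit $\sigma$ with $\sigma^+\subset X$. Apply Lemma \ref{lem:curve} to it. In case (i), $m\ge\varphi_t(t+1)\ge\varphi_t(r)$. In case (ii) the curve $C$ lies in the span of $X$, and Lemma \ref{lem:bezout} gives
\[
\frac{e(2t+3-e)}2\le|\sigma^+|\le|X\cap C|\le\frac{e(n+2)}2 .
\]
So $e\ge2t+1-n\ge r$, and again $m\ge\varphi_t(e)\ge\varphi_t(r)$. In both cases
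\[
2m\ge r(2t+3-r)\ge r(b+1-r)=r(n+2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lines}]
We place the components on an arrangement of lines. Each line will carry a relation, and some of its positive points will be cancelled by the relations on the lines that cross it.

Put $e=2g+2$ and $r=(n+g)/2$, so that $2e\le n$ and $r\ge e$. For $1\le j\le e$ let
\[
p_j=\left\lceil\frac{g+j-1}2\right\rceil,\qquad k_j=r-p_j .
\]
Landau's theorem \cite{Landau} states that a nondecreasing sequence of $e$ nonnegative integers lists the numbers of wins in some round-robin tournament if and only if its $k$th partial sum is at least $\binom k2$ for every $k$, with equality at $k=e$. For $k\le2g+1$ we have $\sum_{j\le k}p_j\ge k(2g+k-1)/4\ge\binom k2$. Also $\sum_{j\le e}p_j=e(2g+e)/4=\binom e2$. So there is a tournament in which player $j$ wins $p_j$ games. Note that $k_j\ge1$, and that
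\begin{equation}\label{eq:kj}
2k_j\le n+1-j,\qquad \sum_{j=1}^e k_j=er-\binom e2=m .
\end{equation}

Let $K$ be the triangle of distributions on three points. Choose lines $L_j=\{\ell_j=0\}$, $1\le j\le e$, such that every two cross in the interior of $K$ and no three are concurrent. Call the crossings \emph{nodes}. Each node is won by one of its two lines and lost by the other, according to the tournament.

\medskip\noindent\emph{Step 1: failure of determinedness.} On each $L_j$ choose $2r+1$ interior points of $K$, labeled in order $-,+,-,+,\dots,-$, as follows. The first $2r$ points form $r$ consecutive pairs $(-,+)$. Each of the $e-1$ nodes on $L_j$ belongs to a pair whose other member is not a node. The node has label $+$ if $L_j$ wins it and label $-$ if $L_j$ loses it. The partner of each lost node is at distance $\varepsilon$ from it, and no other point depends on $\varepsilon$.

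Let $\sigma_j$ be the relation of degree $2r-1$ on these points given by Lemma \ref{lem:line}, using arc length as the coordinate and choosing the overall sign to match the labels. As $\varepsilon\to0$, the mass of $\sigma_j$ at each lost node tends to $-\infty$, while its mass at each won node stays bounded. So for small $\varepsilon$ the relation $\sigma=\sum_j\sigma_j$ is negative at every node. Its positive set $X$ then consists of $k_j$ points of $L_j$ for each $j$, none of them a node.

These strict inequalities survive when the $m$ points of $X$ move slightly along their lines. We obtain an open box $U\subset\R^m$ of positions such that, by Lemma \ref{lem:basic}(c), every mixture with support $X\in U$ has $\ndet\ge2r=n+g$. All its components are interior to $K$, so they are strictly positive.

\medskip\noindent\emph{Step 2: interpolation.} Fix $X\in U$. For each $x\in X$, consider $\ev(x)$ and the functional that differentiates at $x$ along the line through $x$. Let $T_X$ be the span of these $2m$ functionals. We claim that
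\begin{equation}\label{eq:tangent}
\dim T_X=2m,\qquad \ev(y)\notin T_X\quad\text{for all } y\in\textstyle\bigcup_jL_j\setminus X .
\end{equation}
Assign $y$ to the first line that contains it, and each $x\in X$ to its own line. Suppose that the $2m+1$ functionals satisfy a nontrivial linear dependence, and let $L_j$ be the last line whose functionals occur in it. Test the dependence on $\ell_1\cdots\ell_{j-1}f$, where $\deg f\le n-j+1$. The functionals of the earlier lines give zero. The product $\ell_1\cdots\ell_{j-1}$ is nonzero at every point assigned to $L_j$. That line has at most $2k_j+1\le n-j+2$ functionals by \eqref{eq:kj}, so Hermite interpolation lets us prescribe their values freely. This contradiction proves \eqref{eq:tangent}.

\medskip\noindent\emph{Step 3: identifiability.} For $\theta=(X,w)\in U\times(0,\infty)^m$ put $\Phi(\theta)=\sum_iw_i\ev(x_i)$. We leave the weights unnormalized, which does not affect the existence of rivals. The image of $d\Phi$ at $\theta$ is $T_X$.

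The polynomial $(\ell_1\cdots\ell_e)^2$ has degree at most $n$, so every $n$-rival is supported on the lines. By \eqref{eq:tangent} it has an atom outside $X$. For each map $\kappa:\{1,\dots,m\}\to\{1,\dots,e\}$, let $\eta\in\R^{2m}$ parametrize points $y_i\in L_{\kappa(i)}$ and real weights $v_i$, and put $\Psi_\kappa(\eta)=\sum_iv_i\ev(y_i)$. If the mixture given by $\theta$ is not $n$-identifiable, then $\theta$ lies in the projection of one of the finitely many semialgebraic sets
\[
B_\kappa=\{(\theta,\eta):\ \Phi(\theta)=\Psi_\kappa(\eta),\ y_1\notin X\}.
\]
Suppose that one of these projections has positive measure. By semialgebraic choice and $C^1$ cell decomposition \cite{vdD}, there is then a $C^1$ map $\theta\mapsto\eta(\theta)$ on a nonempty open set whose graph lies in $B_\kappa$. Differentiating $\Phi(\theta)=\Psi_\kappa(\eta(\theta))$ shows that the image of $d\Psi_\kappa$ contains $T_X$. That image has dimension at most $2m$, so it equals $T_X$. But it contains $\partial\Psi_\kappa/\partial v_1=\ev(y_1)$, contradicting \eqref{eq:tangent}. Hence almost every $\theta$ gives an $n$-identifiable mixture.
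\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sqrt}]
Consider a mixture of at most $m$ comparable components with gap $g$, and let $n=\nid$. We may assume $g\ge2$. Theorem \ref{thm:double} gives $g\le n$. Theorem \ref{thm:comparable} then gives $2m\ge(g-1)(n+2)\ge(g-1)(g+2)\ge g^2$.

For the lower bound put $g=\lfloor\sqrt{m/3}\rfloor-2$. There is nothing to prove unless $g\ge1$. Choose $n\in\{4g+4,4g+5\}$ with $n+g$ even. Theorem \ref{thm:lines} and Lemma \ref{lem:realize} give a mixture with gap at least $g$ and at most $(g+1)(3g+4)\le3(g+2)^2\le m$ comparable components.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weights}]
Write $n=M_1+\dots+M_r$ with integers $1\le M_k\le n/2-1$. This is possible with $r=n$ when $n\ge4$, and with $r=3$ when $n\ge8$. Put $M_{r+k}=M_k$ for $k\le r$, and consider the grid
\[
Z=\bigl\{\bigl(\cos(j_1\pi/M_1),\dots,\cos(j_{2r}\pi/M_{2r})\bigr):\ 0\le j_k\le M_k\bigr\}\subset\R^{2r}.
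\]
Let $X$ and $Y$ be the sets of grid points for which $\sum_kj_k$ is even and odd, respectively. Realize a simplex containing $Z$ in its interior as the set of distributions on $2r+1$ points.

The $k$th factor of the grid carries a relation of degree $M_k-1$ with signs $(-1)^{j_k}$. Let $\sigma$ be the product of these relations. In every monomial of degree less than $\sum_kM_k=2n$, some variable $x_k$ has exponent less than $M_k$. So $\sigma$ is a relation of degree $2n-1$, with $\sigma^+=X$ and $\sigma^-=Y$. Hence $\ndet\ge2n$ for all weights on $X$.

The $k$th factor is the zero set of a polynomial of degree $M_k+1\le n/2$. Squaring these polynomials shows that every $n$-rival is supported on $Z$. For a multi-index $s$ with $0\le s_k\le M_k$, let $T_s(x)=\prod_kT_{s_k}(x_k)$ be the product of Chebyshev polynomials. These products span the functions on $Z$. The identity $T_l(\cos\theta)=\cos l\theta$ gives
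\[
T_{M-s}=T_s\ \text{ on }X,\qquad T_{M-s}=-T_s\ \text{ on }Y .
\]
One of $T_s$ and $T_{M-s}$ has degree at most $n$. So every function on $X$ is given by a polynomial of degree at most $n$, and the functionals $\ev(x)$, $x\in X$, are linearly independent. For $s=(M_1,\dots,M_r,0,\dots,0)$, the polynomial $f=T_s-T_{M-s}$ has degree $n$, vanishes on $X$, and equals $\pm2$ on $Y$.

Let $S\subset Z$ satisfy $|S|\le|X|$ and $S\ne X$. Then $\spn\ev(S)$ does not contain $\spn\ev(X)$. Indeed, otherwise $|S|=|X|$ and the two spans would be equal, so $f$ would vanish on $S$ and $S$ would equal $X$. The weight vectors with $\sum_xw_x\ev(x)\in\spn\ev(S)$ therefore form a proper linear subspace. Outside these finitely many subspaces the mixture is $n$-identifiable. For such weights Theorem \ref{thm:double} gives $\ndet=2n$ and $\nid=n$. By Lemma \ref{lem:basic}(c), $\ndet=2n$ for all weights.

Finally, take weights proportional to $\sigma|_X$. The normalization of $-\sigma|_Y$ is a $(2n-1)$-rival, and $|X|-|Y|=\prod_k\sum_{j=0}^{M_k}(-1)^j\ge0$. So $\nid=2n$ for these weights.
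\end{proof}

\section{The Gap for Mixtures of Multinomial Distributions}\label{sec:multinomial}

Let $\Omega$ have $q$ elements. A group is exchangeable, so its law and the law of its cell counts determine each other; see \cite[Lemma 7.1]{VS}. The counts follow a mixture of multinomial distributions with $n$ trials and $q$ cells. Thus $\nid$ and $\ndet$ are the numbers of trials at which a multinomial mixture, with fixed weights and cell probabilities, becomes identifiable and determined.

\begin{cor}
Consider multinomial mixtures with $q$ cells and $m$ components, all of whose cell probabilities are positive. If such a mixture is identifiable from $n$ trials, it is determined by
\[
\min\left\{2n,\ n+1+\left\lfloor\frac{2m}{n+2}\right\rfloor\right\}
\]
trials. For $q=2$ the gap is at most one. For $q=3$ it can be of order $\sqrt m$. For $q=7$ and every $n\ge8$, all $2n$ trials can be necessary.
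\end{cor}

\begin{proof}
The bound follows from Theorems \ref{thm:double} and \ref{thm:comparable}. For $q=2$, Case 1 in the proof of Theorem \ref{thm:range} computes both thresholds when $m\ge2$, and Theorem \ref{thm:double} covers $m=1$. The last two statements are Corollary \ref{cor:sqrt} and Theorem \ref{thm:weights}.
\end{proof}

For example, Theorem \ref{thm:lines} with $g=2$ gives a mixture of $27$ trinomials, with positive cell probabilities, that is identifiable from $12$ trials but is not determined by $13$.

\section{Discussion}\label{sec:discussion}

\subsection{Testing the Number of Components}

A goodness-of-fit test based on determinedness is suggested in \cite{VS}. Theorem \ref{thm:oneextra} shows that identifiability cannot take its place. For the mixture in that theorem, groups of size $n$ distinguish it from every other mixture with at most as many components. Yet with groups of size $2n-1$ there is an alternative with one more component against which no test has power above its level, however many groups are observed. Theorem \ref{thm:double} gives a general remedy. Any criterion for $n$-identifiability is also a criterion for $2n$-determinedness.

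\subsection{Remaining Questions for Comparable Components}

Theorem \ref{thm:range} is exact, but for comparable components we have found only the order of the largest gap. The sharp constants in Theorem \ref{thm:comparable} and Corollary \ref{cor:sqrt} remain open, as does the smallest number of sample points on which the factor two is attained for all large $n$. A mixture of two or more comparable components is never $2$-identifiable, by Lemma \ref{lem:collinear}, and Theorem \ref{thm:weights} covers $n\ge4$. This leaves $n=3$. We do not know whether a $3$-identifiable mixture with comparable components can have $\ndet$ equal to $5$ or $6$.

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The functions $\nu\mapsto\nu(A)$, $A\in\sF$, separate points and include the constant $\nu(\Omega)=1$. So they span the affine functions on any finite-dimensional affine space of signed measures of mass one. Their $n$-fold products therefore span the polynomials of degree at most $n$. The integral of $\prod_k\nu(A_k)$ against $\sP$ is $V_n(\sP)(A_1\times\dots\times A_n)$, and a probability measure on the product space is determined by its values on rectangles.

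(b) Among the relations $\tau$ of degree $N$ with $\tau^\pm\subset\sigma^\pm$, take one with smallest support. Suppose that a relation $\rho$ of degree $N$ is carried by a proper subset of that support. Let $s$ be a real number of least absolute value such that $\tau-s\rho$ vanishes at some point of the support of $\rho$. Then $\tau-s\rho$ is nonzero, satisfies the same sign conditions, and has smaller support. This is a contradiction.

(c) If $\sQ$ is an $N$-rival, take $\sigma=\sP-\sQ$. Conversely, given $\sigma$, the measure $\sP-\varepsilon\sigma$ is an $N$-rival for small $\varepsilon>0$.

(d) The measure $\sP-\sP|_{X'}+\rho$ is an $n$-rival with at most $|X|$ components.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:realize}]
Write $K=\{x:\ell_1(x)\ge0,\dots,\ell_q(x)\ge0\}$ with affine functions $\ell_k$ that sum to one. For a simplex, use the barycentric coordinates. In general, scale the facet inequalities so that their sum is less than one on $K$, and append one minus that sum. Choose points $\omega_1,\dots,\omega_q$ in disjoint events, and map $x$ to $\sum_k\ell_k(x)\delta_{\omega_k}$. This map is injective because $K$ is nonempty and bounded. The image of $x$ is a probability measure exactly when $x\in K$. At an interior point every $\ell_k$ is positive, which gives comparability.
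\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:line}]
Polynomials of degree at most $N$ interpolate arbitrary values at $N+1$ points. This gives the first assertion, and shows that a relation on $N+2$ points is unique up to scale. For $|S|=N+2$, the sum $\sum_sf(s)/\pi_S'(s)$ is the coefficient of $u^{N+1}$ in the Lagrange interpolant of $f$ on $S$. It therefore vanishes when $\deg f\le N$. The sign of $\pi_S'(s)$ is $(-1)^k$, where $k$ is the number of points of $S$ above $s$. So every $N$-circuit on $\R$ consists of $N+2$ points with alternating signs, and the last assertion follows from Lemma \ref{lem:basic}(b).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:flex}]
Consider the moments of degrees $0,\dots,N$ as functions of the $k$ weights and the $k-c$ unmarked positions. A vector orthogonal to the image of the differential is the coefficient vector of a polynomial of degree at most $N$ that vanishes at every atom, and vanishes doubly at the unmarked ones. This polynomial has at least $2k-c>N$ zeros counted with multiplicity, so it is zero. The differential is therefore onto, and the implicit function theorem applies with the marked positions as parameters.
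\end{proof}

\end{document}
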